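# Nonconvex Distributed Optimization Without Lipschitz Gradients: A LaSalle Principle and a Sharp Step-Size Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient Tracking is known to drive a network to the stationary set of a nonconvex sum when the local gradients are Lipschitz continuous. We remove this hypothesis. For gradients with an arbitrary modulus of continuity, convergence holds under an explicit summability condition on the step-sizes, which small constant steps satisfy in the Lipschitz case. Up to a constant factor in the steps, the condition is also necessary on every doubly stochastic network with at least two agents. For $\alpha$-Hölder gradients the result is exact: nonincreasing steps guarantee convergence if and only if $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^{(1+\alpha)/(1-\alpha)}<\infty$. Sufficiency follows from a LaSalle principle for singularly perturbed systems whose boundary layer may be unstable. For necessity, we show that disagreement can push the agents uphill even when the global cost has a Lipschitz gradient. They can escape to infinity or, from dimension three on, circle a bounded loop forever.**

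***Index Terms*—Distributed optimization, gradient tracking, Hölder continuity, singular perturbations.**

## I. Introduction

Gradient Tracking lets a network minimize a sum of private costs by having each agent descend along a running estimate of the average gradient [2]–[4]. Carnevale and Notarstefano [1] analyzed it as a singularly perturbed system. They proved that, if the local gradients are Lipschitz and the sum is radially unbounded, a small constant step-size takes all agents to the stationary set.

Other work gives nonconvex guarantees on more general digraphs [5], [6], convergence of the whole sequence under the Kurdyka–Łojasiewicz property [6], [7], and sharper dependence on the network [8], [9]. The system theoretic argument has been recast in operator form [10] and made semiglobal for locally Lipschitz dynamics [11]. These results need Lipschitz continuity at least locally, so they exclude, for example, $\ell_p$ losses with $1<p<2$.

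Two approaches to rougher costs are available. The differential equation method [12], used for decentralized nonsmooth problems in [13], relies on a Sard-type hypothesis on the critical values, which Hölder smoothness does not imply. For centralized problems with $\alpha$-Hölder gradients, descent arguments give complexity bounds [14] and convergence under $\sum_t\gamma_t^{1+\alpha}<\infty$, a condition that also accommodates noise [15].

This paper characterizes the step-sizes under which the conclusion of [1, Th. 2] holds for gradients with any given modulus of continuity. Theorem 2 gives a sufficient condition and contains [1, Th. 2] as a special case. It assumes neither a Sard property nor boundedness of the iterates. Its semiglobal form applies to all $\mathcal C^1$ costs with radially unbounded sum. Theorem 3 gives the matching necessary condition. To our knowledge, the resulting characterization is new even for the centralized gradient method.

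Several ideas are borrowed. The slow–fast splitting is that of [1]. Treating a Hölder gradient as Lipschitz up to an additive error comes from [16]. Costs tailored to a prescribed divergent trajectory appear in [17], and fractal obstructions to the subgradient method in [18]. Our counterexamples also use Whitney's idea of a function that increases along an arc of critical points [19], and the vector balancing argument of Bárány and Grinberg [20].

Section II describes the setting and Section III states the LaSalle principle. Section IV proves sufficiency, and Section V proves necessity.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $B(p,r)$ is an open ball. We set $\mathbf 1:=1_N\otimes I_d$ and $\Pi:=I-\mathbf 1\mathbf 1^\top/N$. For $v\in\mathbb R^{Nd}$, $|v|:=\|v\|/\sqrt N$. A series with terms in $[0,\infty]$ *converges* if one of its tails is finite, and *diverges* otherwise.

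## II. Problem Set-Up and Slow–Fast Reformulation

### A. Preliminaries

A network of $N$ agents addresses the problem
$$\min_{x\in\mathbb R^d} f(x),\qquad f:=\sum_{i=1}^N f_i. \tag{1}$$
Let $X:=\{x\mid\nabla f(x)=0\}$.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Concavity gives $\omega(\lambda r)\ge\lambda\omega(r)$ for $\lambda\in[0,1]$, and hence $\omega(r)\ge\omega(1)\min\{r,1\}$. A map $G$ *has modulus* $\omega$ if $\|G(x)-G(x')\|\le\omega(\|x-x'\|)$ for all $x,x'$. Every uniformly continuous map on $\mathbb R^d$ has a modulus.

*Assumption 1 (Costs):* Each $f_i$ is $\mathcal C^1$, each $\nabla f_i$ has modulus $\omega$, and $f$ is radially unbounded.

*Assumption 2 (Network):* The matrix $W=[w_{ij}]$ is doubly stochastic with positive diagonal, and its digraph is strongly connected.

Assumption 2 is that of [1]. It makes $W^\top W$ primitive, so that $\sigma:=\|W-1_N1_N^\top/N\|<1$.

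A *schedule* is a nonincreasing sequence of step-sizes $\gamma_t>0$. Gradient Tracking is the iteration
$$x_i^{t+1}=\sum_j w_{ij}x_j^t-\gamma_ts_i^t, \tag{2a}$$
$$s_i^{t+1}=\sum_j w_{ij}s_j^t+\nabla f_i(x_i^{t+1})-\nabla f_i(x_i^t). \tag{2b}$$
We always require $\sum_is_i^0=\sum_i\nabla f_i(x_i^0)$. The *standard initialization* is $s_i^0=\nabla f_i(x_i^0)$.

Our conditions involve, for $\eta>0$, the quantities
$$\delta(\eta):=\sup\{r\ge0\mid r\le\eta\,\omega(r)\},\qquad \Lambda(\eta):=\delta(\eta)^2/\eta. \tag{3}$$
They measure the length scale below which a gradient step of size $\eta$ may fail to descend, and the cost it may then gain. If $\omega(r)=\beta r$, both vanish for $\eta<1/\beta$. If $\omega(r)=\beta r^\alpha$ with $\alpha\in(0,1)$, then
$$\Lambda(\eta)=\beta^{2/(1-\alpha)}\,\eta^{(1+\alpha)/(1-\alpha)}. \tag{4}$$

The set in (3) is an interval, $\delta$ is nondecreasing, and $\delta(\eta)\to0$ as $\eta\to0$. Define $\Psi(r):=r\omega(r)$ and $\Omega(r):=\int_0^r\omega$. The function $\Omega$ is convex, and $\Omega\le\Psi\le2\Omega$.

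When $\delta=\delta(\eta)$ is finite, we have $\delta=\eta\omega(\delta)$ and $\Lambda(\eta)=\Psi(\delta)=\eta\omega(\delta)^2$. Treating $r\ge\delta$ and $r\le\delta$ separately gives
$$\eta\omega(r)\le\max\{r,\delta\},\qquad \Psi(r)\le \frac{r^2}{\eta}+\Lambda(\eta),\qquad \eta\omega(r)^2\le\Psi(r)+\Lambda(\eta). \tag{5}$$

*Remark 1:* For every modulus and every $K>0$, there are schedules with $\sum_t\gamma_t=\infty$ and $\gamma_0+\sum_{t\ge0}\Lambda(K\gamma_t)$ arbitrarily small. Indeed, $\Lambda(\eta)=o(\eta)$, so we can pick $\eta_j\downarrow0$ with $\Lambda(K\eta_j)\le2^{-j}\eta_j$. Starting from a large $j$, use each $\eta_j$ for $\lceil1/\eta_j\rceil$ iterations.

### B. Slow and Fast Coordinates

Stack the estimates in $x$, the trackers in $s$, and the local gradients in $\nabla F(x)$. Let $\mathcal W:=W\otimes I_d$ and
$$\bar x:=\mathbf 1^\top x/N,\qquad x_\perp:=\Pi x,\qquad y:=s-\nabla F(x).$$
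The variable $y$ is the auxiliary state of [1] divided by the step-size. With $x^t=\mathbf 1\bar x^t+x_\perp^t$, iteration (2) becomes
$$\bar x^{t+1}=\bar x^t-\tfrac{\gamma_t}{N}\mathbf 1^\top\nabla F(x^t), \tag{6a}$$
$$x_\perp^{t+1}=\mathcal Wx_\perp^t-\gamma_t\big(y^t+\Pi\nabla F(x^t)\big), \tag{6b}$$
$$y^{t+1}=\mathcal Wy^t+(\mathcal W-I)\nabla F(x^t). \tag{6c}$$
The slow state is $\bar x$ and the fast state is $\zeta:=(x_\perp,y)$. Both components of $\zeta$ stay in the range of $\Pi$, where $\mathcal W$ has norm $\sigma$.

## III. A LaSalle Principle for Non-Lipschitz Singularly Perturbed Systems

In the next statement, $\bar\phi$ is the vector field of the reduced system, and $D_\gamma$ measures the distance of the fast state from its equilibrium.

*Theorem 1:* Given a schedule, consider the system on $\mathbb R^n\times\mathbb R^m$
$$\bar x^{t+1}=\bar x^t+\gamma_t\phi(\bar x^t,\zeta^t),\qquad \zeta^{t+1}=g(\zeta^t,\bar x^t,\gamma_t). \tag{7}$$
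Let $\omega$ be a modulus, $\kappa,\theta\in(0,1]$, and $L\ge1$. Let $\bar\phi:\mathbb R^n\to\mathbb R^n$ be continuous, let $U:\mathbb R^n\to\mathbb R$ be continuous and radially unbounded, and let $D_\gamma(\bar x,\zeta)\ge0$ be nondecreasing in $\gamma$. Write $D=D_\gamma(\bar x,\zeta)$ and $a=\|\bar\phi(\bar x)\|$. Suppose that, for each $\gamma$ in the schedule and all $\bar x,v,e,\zeta$,
$$D_\gamma(\bar x,g(\zeta,\bar x,\gamma))\le(1-\kappa)D+L\gamma\omega(D), \tag{8a}$$
$$D_\gamma(\bar x+v,\zeta)\le D+L\|v\|+L\gamma\omega(\|v\|), \tag{8b}$$
$$\|\phi(\bar x,\zeta)-\bar\phi(\bar x)\|\le\omega(D), \tag{8c}$$
$$U(\bar x+\gamma\bar\phi(\bar x)+\gamma e)-U(\bar x)\le-\theta\gamma a^2+\gamma a\|e\|+\Psi(\gamma a+\gamma\|e\|). \tag{9}$$
Set $K:=32L/(\theta\kappa)$, $D_t:=D_{\gamma_t}(\bar x^t,\zeta^t)$, and $V_t:=U(\bar x^t)+\Omega(D_t)/(2L)$. Then every trajectory satisfies
$$V_{t+1}-V_t\le-\frac\theta4\gamma_t\|\bar\phi(\bar x^t)\|^2-\frac4{\theta K}\Omega(D_t)+2\Lambda(K\gamma_t). \tag{10}$$
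If $\sum_t\gamma_t=\infty$ and $\sum_t\Lambda(K\gamma_t)$ converges, then $D_t\to0$, and $\bar x^t$ is bounded and approaches the zero set of $\bar\phi$.

*Proof:* See Appendix A. ∎

The hypotheses of [1, Th. 1] imply (8)–(9) with a linear $\omega$, after taking the square root of the boundary layer Lyapunov function and rescaling $U$. For non-Lipschitz $\omega$, condition (8a) allows small fast errors to grow, so the boundary layer need not be stable. The term $\Omega(D_t)$ replaces the usual quadratic penalty. Its weight does not depend on the step-size, which permits arbitrarily abrupt decreases in the schedule.

## IV. Singular Perturbation Analysis Under a General Modulus

We first note that
$$|\nabla F(x)-\nabla F(x')|\le\omega(|x-x'|). \tag{11}$$
To see this for $x\ne x'$, take a supporting line $\omega(r)\le A+Br$, with $A,B\ge0$, that is exact at $r=|x-x'|$. Apply it to each agent and use Minkowski's inequality.

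For frozen $\bar x$, the fast dynamics has the equilibrium $(0,-\Pi\nabla F(\mathbf 1\bar x))$. Put $w:=y+\Pi\nabla F(\mathbf 1\bar x)$ and $u:=\nabla F(x)-\nabla F(\mathbf 1\bar x)$. Since $(\mathcal W-I)\Pi=\mathcal W-I$, the boundary layer system is
$$x_\perp^+=\mathcal Wx_\perp-\gamma w-\gamma\Pi u,\qquad w^+=\mathcal Ww+(\mathcal W-I)u. \tag{12}$$

*Lemma 1:* Under Assumptions 1 and 2, system (6) satisfies (8) with
$$\kappa=\frac{1-\sigma}2,\qquad L=\frac5{1-\sigma},\qquad D_\gamma=|x_\perp|+\frac\gamma\kappa|w|,\qquad \bar\phi=-\frac{\nabla f}N.$$

*Proof:* By (11), $|u|\le\omega(|x_\perp|)\le\omega(D)$. Hence (12) gives
$$|x_\perp^+|+\frac\gamma\kappa|w^+|\le\sigma|x_\perp|+(\sigma+\kappa)\frac\gamma\kappa|w|+\Big(1+\frac2\kappa\Big)\gamma\omega(D).$$
This proves (8a), because $\sigma+\kappa=1-\kappa$ and $1+2/\kappa\le L$. Replacing $\bar x$ with $\bar x+v$ changes $|w|$ by at most $\omega(\|v\|)$, which proves (8b). Finally, $\|\phi-\bar\phi\|=\|\mathbf 1^\top u\|/N\le|u|$ proves (8c). ∎

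The reduced system is the gradient method applied to $f/N$.

*Lemma 2:* Under Assumption 1, $U:=f/N$ satisfies (9) with $\theta=1$.

*Proof:* Since $\nabla U=-\bar\phi$ has modulus $\omega$, integration along a segment gives
$$U(\bar x+v)-U(\bar x)\le-\bar\phi(\bar x)^\top v+\Psi(\|v\|).$$
Take $v=\gamma\bar\phi(\bar x)+\gamma e$. ∎

*Theorem 2:* Let Assumptions 1 and 2 hold, and set $K:=320/(1-\sigma)^2$. Suppose that the schedule satisfies
$$\sum_t\gamma_t=\infty\qquad\text{and}\qquad\sum_t\Lambda(K\gamma_t)\ \text{converges}. \tag{13}$$
Then, along every trajectory of (2), the estimates are bounded, $x_i^t-x_j^t\to0$ for all $i,j$, and
$$\lim_{t\to\infty}\operatorname{dist}(x_i^t,X)=0\qquad\text{for all } i. \tag{14}$$

*Proof:* By Lemmas 1 and 2, Theorem 1 applies with this $K$. The zero set of $\bar\phi$ is $X$, and $\|x_i^t-\bar x^t\|\le\sqrt N D_t\to0$. ∎

For $\omega(r)=\beta r$, every constant step $\gamma<1/(K\beta)$ satisfies (13), which recovers [1, Th. 2].

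Inequality (10) also yields a rate. For $\omega(r)=\beta r^\alpha$ with $\alpha<1$, sum it over $T$ iterations with the constant step $T^{-(1-\alpha)/(1+\alpha)}$. By (4),
$$\min_{t<T}\|\nabla f(\bar x^t)\|=O\big(T^{-\alpha/(1+\alpha)}\big),$$
the order known for the centralized method [14].

On a bounded set of initial conditions, continuity of the gradients is enough.

*Proposition 1:* Let Assumption 2 hold, let each $f_i$ be $\mathcal C^1$, and let $f$ be radially unbounded. For every bounded set $\mathcal B$ of initial conditions, there are a modulus $\omega$ and $\bar\gamma>0$ such that the conclusions of Theorem 2 hold on $\mathcal B$ whenever
$$\gamma_0\le\bar\gamma,\qquad\sum_t\gamma_t=\infty,\qquad\sum_{t\ge0}\Lambda(\gamma_t)\le1.$$
Such schedules exist. If the gradients are locally $\alpha$-Hölder, with $\alpha\in(0,1]$, one can take $\omega(r)=\beta r^\alpha$ for some $\beta>0$.

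*Proof:* Define
$$u^*:=3+\sup_{\mathcal B}f(\bar x^0)/N,\qquad S:=\{f/N\le u^*\},\qquad D^*:=1+\sup_{\mathcal B}|x_\perp^0|.$$
Choose $R>\max\{u^*,0\}$ such that $B(0,R)$ contains the closed $\sqrt ND^*$-neighborhood of $S$. Take a smooth, compactly supported $\chi$, with values in $[0,1]$, that equals one on $B(0,R)$. Set $\tilde f_i:=\chi f_i+(1-\chi)\|\cdot\|$.

These costs satisfy Assumption 1 with some modulus $\tilde\omega$, which can be taken proportional to $r^\alpha$ in the Hölder case. The $u^*$-sublevel set of their average is still $S$. Tildes denote the quantities associated with $\tilde\omega$.

Apply Theorem 1 to the modified costs, enlarging $L$ until $\tilde\Omega(D^*)\le2L$. Let $K'$ be the resulting constant and set $\omega:=K'\tilde\omega$. Then $\Lambda(\gamma)=K'\tilde\Lambda(K'\gamma)\ge\tilde\Lambda(K'\gamma)$.

For small $\bar\gamma$ we have $D_0\le D^*$, so (10) keeps $\bar x^t$ in $S$. The modified gradients are bounded. Therefore the quantity $R_t$ in (17) below is at most one for small $\bar\gamma$, and (17) gives $D_t\le D^*$. All estimates thus remain in $B(0,R)$, where $\tilde f_i=f_i$. The schedules exist by Remark 1. ∎

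## V. Counterexamples: Necessity of the Step-Size Condition

The next lemma shows that a small disagreement among the agents is enough to steer them, while the global cost is left unchanged. Set $\varepsilon_0:=10^{-4}$.

*Lemma 3:* Let $N\ge2$, let Assumption 2 hold, and fix a schedule. Let $\Phi:\mathbb R^d\to\mathbb R$ have a gradient with modulus $\varepsilon_0\omega$. Let $B(p^t,r_t)$, $t\ge0$, be pairwise disjoint balls with positive radii $r_t\downarrow0$, such that
$$\max\big\{r_t,\ \|p^{t+1}-p^t+\gamma_t\nabla\Phi(p^t)\|\big\}\le\varepsilon_0\gamma_t\omega(r_t). \tag{15}$$
Then there are $\mathcal C^1$ costs with $\sum_if_i=N\Phi$, whose gradients have modulus $\omega$, and a trajectory of (2) with standard initialization, such that $x_i^t\in B(p^t,r_t)$ for all $i$ and $t$.

*Proof:* See Appendix B. ∎

*Theorem 3:* There is an absolute constant $c>0$ with the following property. Let $N\ge2$, let Assumption 2 hold, and take any modulus and schedule for which $\sum_t\Lambda(c\gamma_t)$ diverges. Then (14) can fail in each of the two ways below. In both, Assumption 1 holds, $\nabla f$ is globally Lipschitz, and the initialization is standard.

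- **(a)** In any dimension $d\ge1$: $X=\{0\}$, yet $\|x_i^t\|\to\infty$ for all $i$.
- **(b)** In any dimension $d\ge3$: the estimates are bounded and reach consensus, yet they have a nonstationary cluster point. Here $f$ is a positive multiple of a function that depends only on $d$ and equals $\|x\|$ outside a ball.

*Proof:* The constant $c\le\varepsilon_0/4$ is fixed in Appendix C. Divergence and monotonicity imply $\delta(c\gamma_t)>0$ for all $t$. For any *cap* $\bar\ell>0$, the sequence $\ell_t:=\min\{\bar\ell,\delta(c\gamma_t)\}$ is nonincreasing and satisfies
$$\ell_t\le c\gamma_t\omega(\ell_t),\qquad\sum_t\ell_t\omega(\ell_t)=\infty,\qquad\sum_t\ell_t=\infty. \tag{16}$$
Indeed, either $\ell_t\equiv\bar\ell$, or eventually $\ell_t\omega(\ell_t)=\Lambda(c\gamma_t)$.

For (a), start with $\bar\ell=1$ and halve the cap each time the partial sum of $\ell_t\omega(\ell_t)$ has gained another unit. Then $\ell_t\downarrow0$ and (16) persists. Let $\lambda_t:=\sum_{k<t}\ell_k$, and let $m$ equal $\omega(\ell_t)$ on $[\lambda_t,\lambda_{t+1})$. The function $m$ is positive, nonincreasing, bounded by $\omega(1)$, and has infinite integral.

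The average $\bar m(\tau):=\int_\tau^{\tau+1}m$ shares these properties. It is also $\omega(1)$-Lipschitz and satisfies $\bar m\le m$. Define
$$\Phi(x):=c\int_0^{\|x\|}\bar m(\tau)\min\{\tau,1\}\,d\tau,\qquad\text{so that}\qquad\nabla\Phi(x)=\frac{c\,\bar m(\|x\|)\,x}{\max\{1,\|x\|\}}.$$
The function $\Phi$ is radially unbounded and is stationary only at $0$. Its gradient is bounded by $c\omega(1)$ and is $2c\omega(1)$-Lipschitz, so it has modulus $2c\omega$.

Fix a unit vector $v$, and set $p^t:=\lambda_tv$ and $r_t:=\ell_t/2$. The balls $B(p^t,r_t)$ are disjoint, $r_t\le c\gamma_t\omega(r_t)$, and
$$\|p^{t+1}-p^t+\gamma_t\nabla\Phi(p^t)\|\le\ell_t+c\gamma_t\omega(\ell_t)\le4c\gamma_t\omega(r_t).$$
Lemma 3 applies, and $\lambda_t\to\infty$ proves (a). Part (b) is proved in Appendix C. ∎

Fix a dimension and a network with $N\ge2$ that satisfies Assumption 2. Call a schedule *admissible for* $\omega$ if (14) holds for all costs satisfying Assumption 1 and all standard initializations.

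*Corollary 1:* The following statements hold for every such network and dimension.

1. For $\omega(r)=\beta r^\alpha$ with $\alpha\in(0,1)$, a schedule is admissible if and only if
$$\sum_t\gamma_t=\infty\qquad\text{and}\qquad\sum_t\gamma_t^{(1+\alpha)/(1-\alpha)}<\infty.$$
2. A schedule is admissible for all positive multiples of a modulus $\omega$ if and only if $\sum_t\gamma_t=\infty$ and $\sum_t\Lambda(b\gamma_t)$ converges for every $b>0$.
3. The schedule $\gamma_t=1/(t+1)$ is admissible if and only if $\int_0^1\omega(r)^2\,dr/r<\infty$.
4. Some constant schedule is admissible if and only if $\sup_{r>0}\omega(r)/r<\infty$.
5. Every modulus has an admissible schedule, but no schedule is admissible for every modulus.

*Proof:* The condition $\sum_t\gamma_t=\infty$ is always necessary. With identical costs $\frac12\omega(1)\sqrt{1+\|x\|^2}$ and a common starting point, the agents travel at most $\frac12\omega(1)\sum_t\gamma_t$. If this is finite, a distant starting point violates (14). The remaining claims follow from Theorems 2 and 3.

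Item 1 follows from (4). Item 2 holds because replacing $\omega$ with $\beta\omega$ replaces $\Lambda(\eta)$ with $\beta\Lambda(\beta\eta)$.

For item 3, all small $\eta$ satisfy
$$\eta\omega(\eta^2)^2-\eta^3\le\Lambda(\eta)\le\eta\omega(\eta)^2.$$
The upper bound uses $\delta=\eta\omega(\delta)\le\eta$. The lower bound is trivial if $\omega(\eta^2)<\eta$, and otherwise follows from $\delta\ge\eta^2$. Take $\eta=b/(t+1)$ and apply the integral test.

For item 4, $\Lambda$ vanishes for small $\eta$ if the supremum is finite, and is everywhere positive otherwise.

The first half of item 5 follows from Remark 1. For the second, let $\sum_t\gamma_t=\infty$ and $\epsilon_t:=(\sum_{k\le t}\gamma_k)^{-1/2}$. Then $\epsilon_t\downarrow0$, and $\sum_t\gamma_t\epsilon_t^2=\infty$ by the Abel–Dini theorem. Interpolate the origin and the points $(c\gamma_t\epsilon_t,\epsilon_t)$ linearly, and extend by constants. The result is uniformly continuous, so it has a modulus $\omega$, and $\omega(c\gamma_t\epsilon_t)\ge\epsilon_t$. Hence $\Lambda(c\gamma_t)\ge c\gamma_t\epsilon_t^2$, and Theorem 3 applies. ∎

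For example, the classical conditions $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$ guarantee convergence on the $\alpha$-Hölder class exactly when $\alpha\ge1/3$.

*Remark 2 (Dimension three is optimal):* Theorem 3(b) cannot hold with $d\le2$ when $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$. For bounded estimates, (17) gives $D_t\to0$, so $\bar x^t$ follows a gradient method with vanishing errors. Such a bounded sequence approaches $X$ whenever the set of critical values has empty interior [12, Prop. 4.1, Th. 5.7, Prop. 6.4]. That set is Lebesgue null when $\nabla f$ is Lipschitz and $d\le2$ [21].

*Remark 3 (One agent):* For $d\ge3$, Corollary 1 also holds for the centralized gradient method. Sufficiency is the case $N=1$ of Theorem 2. For necessity, take $\Phi$ and the balls of Appendix C. At each $p^t$, add to $\Phi$ one bump of the form (19), with gradient $(p^t-p^{t+1})/\gamma_t-\nabla\Phi(p^t)$ at its center. The estimates of Appendix B show that the new gradient has modulus $\omega$, and $p^t$ is now a trajectory. The balls avoid the loop $\Sigma$, so the cluster point remains nonstationary.

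## VI. Conclusion

The convergence of nonconvex Gradient Tracking is governed by a single series built from the step-sizes and the modulus of the local gradients. For Hölder gradients the resulting criterion is exact and does not depend on the network. Lipschitz continuity is precisely the case in which a constant step is admissible. We have not optimized the constants $K$ and $c$, whose gap matters for Lipschitz and nearly Lipschitz moduli, and we have not treated nonmonotone step-sizes.

## Appendix

### A. Proof of Theorem 1

Fix $t$ and write $\gamma=\gamma_t$, $a=\|\bar\phi(\bar x^t)\|$, $\delta=\delta(K\gamma)$, and $\Lambda=\Lambda(K\gamma)$. We may assume $\delta<\infty$, since (10) is otherwise trivial. We use (5) with $\eta=K\gamma$ throughout.

By (8c), the slow state moves by at most
$$\Delta:=\gamma a+\gamma\omega(D_t)\le\gamma a+(D_t+\delta)/K.$$
Monotonicity of $D_\gamma$ in $\gamma$, followed by (8b) and (8a), gives
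$$\begin{aligned}D_{t+1}&\le(1-\kappa)D_t+L\gamma\omega(D_t)+L\Delta+L\gamma\omega(\Delta)\\&\le(1-\kappa)D_t+2L\gamma a+\frac{4L}K(D_t+\delta),\end{aligned}$$
where we used $\gamma\omega(\Delta)\le\Delta+\delta/K$. Since $4L/K\le\kappa/2$,
$$D_{t+1}\le\Big(1-\frac\kappa2\Big)D_t+\frac\kappa2R_t,\qquad R_t:=\frac{\theta K}8\gamma a+\delta. \tag{17}$$
As $R_t\ge\delta$, we have
$$\Omega(R_t)\le\Psi(R_t)\le \frac{R_t^2}{K\gamma}\le\frac{\theta^2K}{32}\gamma a^2+2\Lambda.$$
Convexity of $\Omega$ and the identity $\kappa/(4L)=8/(\theta K)$ now yield
$$\frac{\Omega(D_{t+1})-\Omega(D_t)}{2L}\le-\frac8{\theta K}\Omega(D_t)+\frac\theta4\gamma a^2+\frac{16}{\theta K}\Lambda. \tag{18}$$

For the slow state, we combine (9), (8c), (5), Young's inequality, and $\theta K\ge32$:
$$\begin{aligned}U(\bar x^{t+1})-U(\bar x^t)&\le-\theta\gamma a^2+\gamma a\,\omega(D_t)+\frac{2\gamma}K\big(a^2+\omega(D_t)^2\big)+\Lambda\\&\le-\frac\theta2\gamma a^2+\frac2\theta\gamma\,\omega(D_t)^2+\Lambda\\&\le-\frac\theta2\gamma a^2+\frac4{\theta K}\Omega(D_t)+\Big(1+\frac2{\theta K}\Big)\Lambda.\end{aligned}$$
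Adding (18) proves (10).

Now assume the two series conditions, and put $a_t:=\|\bar\phi(\bar x^t)\|$. Summing (10) over a tail shows that $V_t$ is bounded above, so $\bar x^t$ is bounded. Since $U$ is bounded below, it also shows that $\sum_t\gamma_ta_t^2$ and $\sum_t\Omega(D_t)$ are finite. In particular, $D_t\to0$.

Suppose that a cluster point $\xi$ has $\bar\phi(\xi)\ne0$. Choose $\rho,b>0$ such that $\|\bar\phi\|\ge b$ on $B(\xi,2\rho)$. For large $t$ we have $\omega(D_t)\le b$, so a step taken from this ball has length at most $2\gamma_ta_t\le2\gamma_ta_t^2/b$. These bounds are summable. After a sufficiently late visit to $B(\xi,\rho)$, the sequence therefore stays in $B(\xi,2\rho)$. Then $a_t\ge b$ eventually, which forces $\sum_t\gamma_t<\infty$, a contradiction. All cluster points are thus zeros of $\bar\phi$, and boundedness completes the proof. ∎

### B. Proof of Lemma 3

Write $\omega_t:=\omega(r_t)$. We prescribe the trajectory first and then build costs that generate it.

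*Step 1: Choice of signs.* Set $\gamma_{-1}:=\gamma_0$ and $z_t:=\frac{r_t}2(1/\gamma_t,1/\gamma_{t-1})\in\mathbb R^2$. By (15), $\|z_t\|_\infty\le\varepsilon_0\omega_t/2$. We claim that there are signs $\varsigma_t\in\{-1,1\}$ with
$$\Big\|\sum_{k=t}^T\varsigma_kz_k\Big\|_\infty\le4\varepsilon_0\omega_t\qquad\text{for all }t\le T.$$

Fix $n$ and insert the vectors in the order $z_n,\dots,z_0$, each with initial coefficient zero. Whenever three coefficients lie in $(-1,1)$, move them along a linear dependence of their vectors until one reaches $\pm1$. Coefficients equal to $\pm1$ are never changed again. The weighted sum stays zero, and at most two coefficients are fractional after each insertion. At the end, round the remaining ones to signs.

On the indices $t,\dots,n$, the final signs differ in at most two places from the coefficients obtained after inserting $z_t$. Hence $\|\sum_{k=t}^n\varsigma_kz_k\|_\infty\le2\varepsilon_0\omega_t$. Subtracting two such sums proves the claim for $T\le n$. A diagonal argument as $n\to\infty$ proves it in general.

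*Step 2: The trajectory.* Split the agents into two groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Let $\iota\in\{0,1\}^N$ be the indicator of the first group, and let $v\in\mathbb R^d$ be a unit vector. With $\eta_t:=\varsigma_tr_t/2$, define
$$x^t:=\mathbf 1p^t+\eta_t\,\iota\otimes v,\qquad s^t:=\frac{\mathcal Wx^t-x^{t+1}}{\gamma_t}=\mathbf 1\frac{p^t-p^{t+1}}{\gamma_t}+\xi^t\otimes v,$$
where $\xi^t:=(\eta_tW\iota-\eta_{t+1}\iota)/\gamma_t$. Then (2a) holds and $\|\xi^t\|_\infty\le\varepsilon_0\omega_t$. By Step 1 and $\omega_t\to0$, the series $\Xi^t:=\sum_{k\ge t}\xi^k$ converges, with $\|\Xi^t\|_\infty\le8\varepsilon_0\omega_t$.

Define
$$g^t:=s^t-(\mathcal W-I)\sum_{k<t}s^k.$$
Then $g^0=s^0$ and $s^{t+1}=\mathcal Ws^t+g^{t+1}-g^t$. It remains to arrange that $\nabla f_i(x_i^t)=g_i^t$.

The vectors $c_i:=[(I-W)\Xi^0]_i\,v$ sum to zero, and
$$g_i^t=\frac{p^t-p^{t+1}}{\gamma_t}+c_i+[\xi^t+(W-I)\Xi^t]_i\,v.$$
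By (15) and the modulus of $\nabla\Phi$, the defects $e_i^t:=g_i^t-c_i-\nabla\Phi(x_i^t)$ satisfy $\|e_i^t\|\le19\varepsilon_0\omega_t$.

*Step 3: The costs.* Consider the bumps
$$b_i^t(x):=(e_i^t)^\top(x-x_i^t)\,\Big(\max\big\{0,\,1-4\|x-x_i^t\|^2/r_t^2\big\}\Big)^2. \tag{19}$$
We have $\nabla b_i^t(x_i^t)=e_i^t$. Both $b_i^t$ and its gradient vanish outside $B(x_i^t,r_t/2)\subset B(p^t,r_t)$. On the unit ball, $(1-\|x\|^2)^2$ has gradient norm at most $2$ and Hessian norm at most $8$. By rescaling, $\nabla b_i^t$ is $24\|e_i^t\|/r_t$-Lipschitz.

Let $I(i)$ be the group of agent $i$, and $N_i$ its size. Set
$$H_i^t:=b_i^t-\frac1{N_i}\sum_{j\notin I(i)}b_j^t,\qquad f_i(x):=\Phi(x)+c_i^\top x+\sum_tH_i^t(x).$$
The terms of the series vanish outside disjoint balls and tend to zero in $\mathcal C^1$ norm, so $f_i$ is $\mathcal C^1$. Since $\sum_iH_i^t=0$, we have $\sum_if_i=N\Phi$. The two groups are at distance exactly $r_t/2$, so $\nabla b_j^t(x_i^t)=0$ for $j\notin I(i)$. Hence $\nabla f_i(x_i^t)=g_i^t$.

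It remains to check the modulus. The group sizes have ratio at most two, so $\nabla H_i^t$ is Lipschitz with constant
$$3\cdot24\cdot19\,\varepsilon_0\omega_t/r_t=1368\,\varepsilon_0\omega_t/r_t.$$
For $\rho\le2r_t$, concavity gives $\rho\omega_t/r_t\le2\omega(\rho)$. Thus $\nabla H_i^t$ has modulus $2736\varepsilon_0\omega$ on the closure of $B(p^t,r_t)$. It has the same modulus on $\mathbb R^d$, because it vanishes on and outside the boundary of that ball. At any two points, at most two terms of the series contribute. Therefore $\nabla f_i$ has modulus $(1+2\cdot2736)\varepsilon_0\omega\le\omega$. ∎

### C. Proof of Theorem 3(b)

We use two published results.

- **Assouad [22, Prop. 4.4].** There are a curve $\Gamma:[0,1]\to\mathbb R^3$ and $C\ge1$ such that, for all $u,u'$,
$$C^{-1}|u-u'|^{1/2}\le\|\Gamma(u)-\Gamma(u')\|\le C|u-u'|^{1/2}. \tag{20}$$
- **Whitney extension [23, Ch. VI, Th. 4].** Let $E\subset\mathbb R^3$ be closed. If $G:E\to\mathbb R$ is bounded and $|G(x)-G(x')|\le C'\|x-x'\|^2$ on $E$, then $G$ extends to $\mathbb R^3$ with a Lipschitz gradient that vanishes on $E$.

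In this proof, $x_{(1)},x_{(2)},x_{(3)}$ denote coordinates, and $\mathbb R^3$ is regarded as a subspace of $\mathbb R^d$.

*Step 1: The global cost.* Restrict $\Gamma$ to the subarc between two points that realize its diameter. After an affine reparametrization and a similarity, (20) holds with a new $C$, and $\Gamma$ has diameter one with $\Gamma(0)=0$ and $\Gamma(1)=v:=(1,0,0)$. In particular, $\Gamma$ lies in the slab $0\le x_{(1)}\le1$. Let
$$E_0:=\{x_{(1)}\le-1\}\cup[-v,0],\qquad E_1:=\{x_{(1)}\ge2\}\cup[v,2v].$$
Define $G:=j$ on $E_j$ for $j\in\{0,1\}$, and $G(\Gamma(u)):=u$. For $x\in E_j$ we have $\|x-\Gamma(u)\|\ge\|\Gamma(j)-\Gamma(u)\|$. Also, $\operatorname{dist}(E_0,E_1)\ge1$. By (20), the extension theorem applies on $E_0\cup\Gamma\cup E_1$.

Take a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'>0$ on $(0,1)$. On $B(0,10)\subset\mathbb R^d$, set
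$$\Phi_0(x):=\big(1-\chi(x_{(2)}-2)\big)\,G(x_{(1)},x_{(2)},x_{(3)})+\chi(x_{(2)}-2)\,\chi(x_{(1)}).$$
Use a smooth cutoff to make $\Phi_0$ equal to $\|x\|$ outside $B(0,11)$. Its gradient is then bounded and Lipschitz.

Consider the boundary of the rectangle with vertices $(-2,0,0)$, $(3,0,0)$, $(3,4,0)$, $(-2,4,0)$. Let $\Sigma$ be the loop obtained by replacing its segment $[0,v]$ with $\Gamma$. On the *ramp* $\{(\xi,4,0)\mid0<\xi<1\}$, we have $\nabla\Phi_0=\chi'(\xi)v\ne0$. All other points of $\Sigma$ are stationary.

*Step 2: Room near the loop.* There is an absolute $\varepsilon_1\in(0,1/8)$ with the following property: for each $q\in\mathbb R^3$ and $\ell\in(0,1]$, the ball $B(q,\ell/2)$ contains a closed ball of radius $\varepsilon_1\ell$ that misses $\Sigma$.

Indeed, by (20), $\Gamma^{-1}(B(q,\ell))$ has diameter $O(\ell^2)$. Subdividing it shows that $\Gamma\cap B(q,\ell)$ is covered by $O(\varepsilon_1^{-2})$ balls of radius $\varepsilon_1\ell$. The straight parts of $\Sigma$ obey the same bound. Hence the points of $B(q,\ell/4)\cap\mathbb R^3$ within $\varepsilon_1\ell$ of $\Sigma$ occupy volume $O(\varepsilon_1\ell^3)$. For small $\varepsilon_1$, they do not fill that ball.

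Set $c:=\varepsilon_0\varepsilon_1/4$. Let $\Phi:=\mu\Phi_0$, with $\mu>0$ so small that $\nabla\Phi$ is $1$-Lipschitz, has modulus $c\omega$, and satisfies $\gamma_0\|\nabla\Phi\|\le1/4$ everywhere.

*Step 3: Travel around the loop.* We build reference points $q^t\in\mathbb R^3$ in alternating stages of descent and ascent. A stage runs from time $T$ to time $T'$, with $q^T,q^{T'}\in\Sigma$. It uses the sequence $\ell_t$ of (16), with a cap $\bar\ell\le1/4$ such that $c\omega(\bar\ell)\le1$. For any such cap, we ensure that, for $T\le t<T'$,
$$\|q^k-q^t\|\ge\ell_t\quad\text{whenever }t<k<T', \tag{21a}$$
$$\|q^{t+1}-q^t+\gamma_t\nabla\Phi(q^t)\|\le2c\gamma_t\omega(\ell_t), \tag{21b}$$
$$\operatorname{dist}(q^t,\Sigma)\le c\omega(\ell_t). \tag{21c}$$

A *descent* starts at $(1,4,0)$ and follows
$$q^{t+1}=q^t-\gamma_t\nabla\Phi(q^t)-\ell_tv$$
until the first coordinate is nonpositive. Each step lowers that coordinate by an amount in $[\ell_t,1/2]$. By (16), the stage is finite and satisfies (21). It also visits the compact set $Q:=\{(\xi,4,0)\mid1/4\le\xi\le3/4\}$.

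An *ascent* returns to $(1,4,0)$ by following the stationary part of $\Sigma$. By (20), this route can be parametrized by an eventually constant map $\Theta:[0,\infty)\to\Sigma$ with $\|\Theta(u)-\Theta(u')\|\le|u-u'|^{1/2}$.

Put $\lambda_t:=\sum_{T\le k<t}\ell_k$, and let $m$ equal $c\omega(\ell_t)$ on $[\lambda_t,\lambda_{t+1})$. This function is nonincreasing, is at most one, and has infinite integral. Thus the integers $n_j:=\lceil1/m(j+1)\rceil$ satisfy $\sum_j1/n_j=\infty$.

We inscribe a polygonal path $P$ in $\Theta$ as follows. As its parameter $\tau$ runs through $[j,j+1]$, it traverses $n_j$ consecutive chords at constant speed on each. Each chord spans a $u$-interval of length $n_j^{-2}$ and takes a $\tau$-interval of length $n_j^{-1}$. The chords have length at most $n_j^{-1}$. Hence $P$ is $1$-Lipschitz, and $P(\tau)$ lies within $m(\tau)$ of the image of $\Theta$. The parameter $u$ advances by $1/n_j$ over $[j,j+1]$, so $P(J)=(1,4,0)$ for some finite $J$.

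Starting from $\tau_T:=0$, define
$$q^t:=P(\tau_t),\qquad\tau_{t+1}:=\max\{\tau\in[0,J]\mid\|P(\tau)-q^t\|\le\ell_t\},$$
and stop at the first $T'$ with $\tau_{T'}=J$. Since $\tau_{t+1}\ge\min\{J,\tau_t+\ell_t\}$, the stage is finite, and $\tau_t\ge\lambda_t$ for $t<T'$.

Maximality of $\tau_{t+1}$ and continuity of $P$ give (21a). The point $q^t$ lies within $m(\tau_t)\le m(\lambda_t)=c\omega(\ell_t)$ of a stationary point of $\Sigma$. This gives (21c) and $\|\nabla\Phi(q^t)\|\le c\omega(\ell_t)$. Together with $\|q^{t+1}-q^t\|\le\ell_t$ and (16), it also gives (21b).

*Step 4: Disjoint balls.* After each stage, apply Step 2 at each of its times $T\le t<T'$. This yields a closed ball of center $p^t$ and radius $r_t:=\varepsilon_1\ell_t$ inside $B(q^t,\ell_t/2)\setminus\Sigma$. By (21a), the balls of one stage are disjoint.

The finitely many closed balls chosen so far have a positive distance from $\Sigma$. Choose the next cap so that $\bar\ell+c\omega(\bar\ell)$ is less than this distance, and $\bar\ell$ is at most half of the last $\ell_t$ used. By (21c), the new balls miss all earlier ones. Moreover, $\ell_t\downarrow0$ over the whole construction.

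Finally, $r_t\le c\gamma_t\omega(r_t)$ by (16) and concavity. From (21b) and the modulus of $\nabla\Phi$,
$$\begin{aligned}\|p^{t+1}-p^t+\gamma_t\nabla\Phi(p^t)\|&\le2c\gamma_t\omega(\ell_t)+\ell_t+c\gamma_t\omega(\ell_t)\\&\le\frac{4c}{\varepsilon_1}\gamma_t\omega(r_t)=\varepsilon_0\gamma_t\omega(r_t).\end{aligned}$$
Lemma 3 provides costs with sum $N\Phi$ and a trajectory with $x_i^t-q^t\to0$ for all $i$. The sequence $q^t$ is bounded and visits $Q$ infinitely often. The estimates therefore have a common cluster point in $Q$, where $\nabla f\ne0$. ∎
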